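# Maximum Volume Inscribed Ellipsoids in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a polytope in $\mathbb R^n$ is described by $m$ linear inequalities and lies between the origin-centered balls of radii $1$ and $R$. Fix any $\omega>2$ such that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. We give a randomized algorithm that uses $O(m^\omega(\ln(R/\epsilon)+\ln^{O(1)}m))$ operations of exact real arithmetic and, with probability at least $1/2$, finds an inscribed ellipsoid having at least $e^{-\epsilon}$ times the largest possible volume. Neither symmetry nor nondegeneracy is assumed. The deterministic methods of Nemirovski and of Anstreicher take $O(m^{3.5}\ln(mR/\epsilon))$ operations.

**Keywords:** Maximum volume inscribed ellipsoid, John ellipsoid, matrix multiplication, randomized algorithm.

## 1 Introduction

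Consider a polytope $\mathcal P=\{x\in\mathbb R^n\mid Ax\le b\}$ with $m$ inequalities, together with a known $R$ for which $B(0,1)\subset\mathcal P\subset B(0,R)$. Among the ellipsoids contained in $\mathcal P$, exactly one has the largest volume. We denote this maximum volume inscribed ellipsoid (MVIE) by $E^*$. For $0<\epsilon\le1$, an ellipsoid $E\subset\mathcal P$ is *$e^{-\epsilon}$-maximal* if $\mathrm{Vol}(E)\ge e^{-\epsilon}\,\mathrm{Vol}(E^*)$.

John [7] proved that the dilation of $E^*$ by the factor $n$ about its center covers $\mathcal P$. Approximations of $E^*$ are therefore used to round polytopes. They also supply the query points of the inscribed ellipsoid method [20].

The ellipsoid algorithm produces an $e^{-\epsilon}$-maximal ellipsoid in $O(n^6(n^2+m)\ln(nR/\epsilon))$ operations [20]. Nesterov and Nemirovskii [15] obtained $O(m^{2.5}(n^2+m)\ln(mR/\epsilon))$ by path following. Khachiyan and Todd [8] reached the exponent $3.5$, at the price of a second logarithmic factor. Nemirovski [12] and Anstreicher [2] removed that factor, giving

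$$O\big(m^{3.5}\ln(mR/\epsilon)\big).\tag{1}$$

This is still the best direct bound in the recent account of Sun [19]. Performing the Newton steps behind (1) with fast matrix multiplication would leave the exponent $\omega+1/2$. For centrally symmetric polytopes there are cheaper iterations, with bounds that are polynomial in $1/\epsilon$ [5] or involve instance-dependent constants [10].

We prove (Theorem 7.2) that a randomized algorithm finds an $e^{-\epsilon}$-maximal ellipsoid, with probability at least $1/2$, in

$$O\big(m^\omega(\ln(R/\epsilon)+\ln^{O(1)}m)\big)\tag{2}$$

operations. Here $\omega>2$ is any constant for which matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. The classical value $\omega=3$ already improves (1). One may take $\omega=2.372$ [1], or any $\omega>9/4$ according to the preprint [16]. In Section 3 we note that the problem is at least as hard as multiplying 0–1 matrices of order $\Omega(m)$.

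An operation means an exact arithmetic operation, square root, comparison, or uniform draw from $[0,1]$. We make no claim about bit complexity. When $m$ exceeds a sufficiently large power of $n$, bounds linear in $m$ remain preferable.

Linear programming has seen a similar development. Cohen, Lee and Song [6] reached matrix multiplication time up to additive terms, and those terms were removed in [18]. Our Section 4, which involves only linear inequalities, is a counterpart of these results, and we claim no priority for it. The main difficulty here is the shape matrix of the ellipsoid, which can change by a polynomial factor during a long step. We show that changes by a factor $\lambda$ can be charged to a subspace of dimension $O(m/\lambda)$ that is known in advance. The algorithm then updates small blocks of the matrix often and large blocks rarely. Updating different terms at different rates is in the spirit of gradient sliding [9].

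The algorithm has three stages. The preliminary stage (Section 7) reduces $R$ to $O(m^3)$. The main stage (Section 5) reaches accuracy $m^{-7}$. The final stage (Section 6) then gains each further bit in $O(m^\omega)$ expected operations.

**Notation.** For a symmetric matrix $Y$, $\|Y\|_p$ is the $\ell_p$ norm of its eigenvalues. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for the associated inner product. Scalar functions act on the entries of a vector and on the eigenvalues of a symmetric matrix. The rows of $A$ are $a_i^T$, and $E(x,X)=x+X^{1/2}B(0,1)$. The symbol $\tilde O$ hides powers of $\ln m$, and *polynomially bounded* means at most $m^{O(1)}$. We have $m>n$, and by repeating inequalities we may take $m$ larger than any given constant. The symbol $o(\cdot)$ refers to $m\to\infty$.

## 2 Preliminaries

We collect three tools from the literature. Inverses and Cholesky factors of order $k$ cost $O(k^\omega)$ operations. For spectral decompositions we use the following result.

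**Lemma 2.1** [17] *Let $Y$ be symmetric of order $k$, with $\|Y\|_\infty\le1$, and let $0<\delta<1/2$. A diagonal $\Lambda$ and a matrix $V$ with $\|Y-V\Lambda V^T\|_\infty\le\delta$ and $\|V^TV-I\|_\infty\le\delta$ can be computed in $O(k^\omega\ln^{O(1)}(k/\delta))$ operations.*

Orthonormalizing $V$ gives an exact spectral decomposition of a nearby matrix. We only need $\delta=m^{-O(1)}$.

The next estimator is that of Carmon, Jin, Sidford and Tian [4], mixed with the uniform distribution to keep it bounded.

**Lemma 2.2** *Let $Q$ be an $N\times N$ matrix whose columns have norm at most one. After $O(N^2)$ operations of preprocessing, given $h\ge0$ and an integer $k\ge N$, one can draw in $O(k\ln N)$ operations a vector $z$ with*

$$\mathbb Ez=Qh,\qquad \mathbb E\|z-Qh\|_\infty^2=O(\|h\|_1^2\ln^2N/k).$$

*Proof:* Draw $j$ with probability $h_j/\|h\|_1$. Then draw $i$ with probability $\pi_{ij}$ proportional to $Q_{ij}^2+1/N$, and return $\|h\|_1Q_{ij}/\pi_{ij}$ times the $i$th unit vector. This sample has mean $Qh$. Since $\pi_{ij}\ge(Q_{ij}^2+1/N)/2$, each coordinate has magnitude at most $\sqrt N\|h\|_1$ and second moment at most $2\|h\|_1^2$.

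Let $z$ be the mean of $k$ independent samples. By Bernstein's inequality, for $u\ge1$ a given coordinate has error exceeding $u\|h\|_1/\sqrt k$ with probability at most $2e^{-\Omega(u)}$. A union bound completes the proof. □

The last tool is dual averaging [14], analyzed with the auxiliary sequence of [13]. In the space of vectors, or of symmetric matrices, of order $k\le2m$, let

$$\mathcal Y(\alpha,\beta)=\{Y:\|Y\|\le\alpha,\ \|Y\|_1\le\beta\}.$$

A *learner* holds a point $Y_t$ in each of the rounds $t=1,\dots,T$. The history before round $t$ determines a *gradient* $g_t$. With probability $p$, independently of that history, the learner receives an estimate $\hat g_t$ and updates its point. Otherwise its point is unchanged. Conditionally on the history, $\mathbb E\hat g_t=g_t$ and $\mathbb E\|\hat g_t-g_t\|_\infty^2\le\sigma^2$. We write $\operatorname{avg}$ for the mean over the rounds.

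**Lemma 2.3** *For $0<\gamma\le1$ there is a learner with $Y_t\in\mathcal Y(3\alpha,7\beta)$ for all $t$ and*

$$\mathbb E\sup_{Y\in\mathcal Y(\alpha,\beta)}\operatorname{avg}\big[\langle g_t,Y_t-Y\rangle-\gamma\|g_t\|^2\big]\le O\Big(\frac{\alpha^2\ln m}{\gamma pT}\Big)+\frac{\gamma\beta^2\sigma^2}{\alpha^2}.\tag{3}$$

*If $\alpha^{\pm1},\beta^{\pm1},1/\gamma,1/p,T$ and $\|\hat g_t\|$ are polynomially bounded, an update costs $\tilde O(k)$ operations for vectors and $\tilde O(k^\omega)$ for matrices.*

*Proof:* Let $\ell$ be the least power of two exceeding $\ln(2m)$, and let $q=1+1/\ell$. Then $\|Y\|_q\le\|Y\|_1\le3\|Y\|_q$. Define a norm by

$$|Y|^2=\|Y\|^2+(\alpha/\beta)^2\|Y\|_q^2.$$

Its ball of radius $2\alpha$ lies between $\mathcal Y(\alpha,\beta)$ and $\mathcal Y(2\alpha,6\beta)$. Its dual satisfies $|g|_*\le\min\{\|g\|,3(\beta/\alpha)\|g\|_\infty\}$.

The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [3]. Hence

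$$\psi(\Theta)=\max\{\langle\Theta,Y\rangle-\tfrac12|Y|^2:|Y|\le2\alpha\}$$

is $\ell$-smooth with respect to $|\cdot|_*$. For any sequence $z_t$, put $Y_t=\nabla\psi(-\eta\sum_{r<t}z_r)$. Summing the smoothness inequalities gives

$$\sum_t\langle z_t,Y_t-Y\rangle\le\frac{2\alpha^2}{\eta}+\frac{\eta\ell}{2}\sum_t|z_t|_*^2\qquad(|Y|\le2\alpha).$$

The learner uses $z_t=\hat g_t/p$ in rounds with an update, and $z_t=0$ otherwise. Add the same inequality for the sequence $g_t-z_t$, whose points we call $Y_t'$. The sum of the left sides differs from $\sum_t\langle g_t,Y_t-Y\rangle$ by $\sum_t\langle g_t-z_t,Y_t-Y_t'\rangle$. This difference does not involve $Y$ and has mean zero. Conditionally on the history,

$$\mathbb E|z_t|_*^2\le\frac2p\Big(\|g_t\|^2+\frac{9\beta^2\sigma^2}{\alpha^2}\Big),\qquad \mathbb E|g_t-z_t|_*^2\le4\,\mathbb E|z_t|_*^2.$$

Taking $\eta=\gamma p/(45\ell)$ proves (3), even with $\gamma/9$ in place of $\gamma$ on the left.

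A Euclidean error $\delta$ in $Y_t$ adds at most $\gamma\|g_t\|^2/2+\delta^2/(2\gamma)$. It therefore suffices to compute $Y_t$ within $\delta=\min\{\alpha/\sqrt T,\beta/\sqrt k\}$. The map $\nabla\psi$ is 1-Lipschitz in $\|\cdot\|$ and commutes with orthogonal conjugation, so Lemma 2.1 reduces the matrix case to that of a vector $\theta$. There the unconstrained maximizer $y$ has the signs of $\theta$ and solves

$$|y_i|+\rho|y_i|^{q-1}=|\theta_i|,\qquad\rho=(\alpha/\beta)^2\|y\|_q^{2-q}.$$

We solve these monotone equations by two nested bisections, and scale the result radially into the ball. □

## 3 The MVIE problem

Write $E^*=E(x^\circ,X^\circ)$ and $Y^\circ=(X^\circ)^{1/2}$. We measure the quality of an inscribed ellipsoid $E=E(x,X)$ by

$$\tau(E)=\operatorname{tr}(Y^\circ X^{-1}Y^\circ)^{1/2}-n.$$

This number depends only on the eigenvalues of $X^{-1}X^\circ$, so it is affine invariant. To *normalize at $E$* is to change coordinates so that $E=B(0,1)$, and to scale the inequalities so that $b=\mathbf 1$. Then $\|a_i\|\le1$ and $\tau=\operatorname{tr}Y^\circ-n\ge\ln\det Y^\circ$. Thus $E$ is $e^{-\tau}$-maximal. John's theorem also gives

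$$\mathcal P\subset B(0,2n(n+\tau)).\tag{4}$$

**Lemma 3.1** *If $B(0,1)$ is $e^{-\epsilon}$-maximal and $\epsilon\le1/n^2$, then $\|X^\circ-I\|+\|x^\circ\|=O(n\sqrt\epsilon)$.*

*Proof:* Let $\lambda_i$ be the eigenvalues of $Y^\circ$. The ellipsoid $x^\circ/2+\frac12(I+Y^\circ)B(0,1)$ is inscribed, so

$$\sum_i\ln\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\le\frac12\sum_i\ln\lambda_i\le\frac\epsilon2.$$

It follows that $\sum_i\ln^2\lambda_i=O(\epsilon)$. Put $\rho=\min\{1,\lambda_1,\dots,\lambda_n\}=e^{-O(\sqrt\epsilon)}$. The set $[0,x^\circ]+B(0,\rho)\subset\mathcal P$ contains an ellipsoid with semiaxes $\rho+\|x^\circ\|/2,\rho,\dots,\rho$. Hence $\rho^n(1+\|x^\circ\|/2)\le e^\epsilon$. □

This lemma gives the reduction mentioned in the introduction. For a 0–1 matrix $F$ of order $k$, let $L=\begin{pmatrix}I&F\\0&I\end{pmatrix}$. The polytope $L[-1,1]^{2k}$ has $4k$ explicit inequalities, and its MVIE is $E(0,LL^T)$. The matrix $X$ of an approximation with $\epsilon=k^{-O(1)}$ determines $FF^T$ by rounding. Any product of two 0–1 matrices occurs as a block of such an $FF^T$.

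The main stage repeatedly normalizes at its current ellipsoid and solves

$$\begin{array}{ll}\max&\ln\det X-\frac12\operatorname{tr}X-\frac\nu2\|x\|^2\\ \text{s.t.}&a_i^TXa_i+a_i^Tx\le1,\quad a_i^Tx\le\frac12,\qquad i=1,\dots,m,\end{array}\tag{5}$$

over $x$ and $X\succ0$, for a small $\nu>0$. The first family of constraints, the half step for the center, and the comparison with $Y^\circ$ below come from Khachiyan and Todd [8]. We add the trace term and the second family in order to have a priori bounds on the solution.

Let $(x,X)$ solve (5). A *$\delta$-solution* is a pair $(\hat x,\hat X)$ with $\|\hat x-x\|\le\delta$ and $(1+\delta)^{-2}X\preceq\hat X\preceq(1+\delta)^2X$.

**Lemma 3.2** *Normalize at $E$, and suppose that $\mathcal P\subset B(0,r)$. Let $(\hat x,\hat X)$ be a $\delta$-solution with $\delta\le1/60$, and put $\kappa=(1-\delta)/(1+\delta)$. Then $E^+=E(\hat x/2,\kappa^2\hat X)$ is inscribed, and*

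$$\tau(E^+)\le0.8\,\tau(E)+\nu r^2+4n\delta.$$

*Proof:* We have $a_i^TXa_i\le1-a_i^Tx\le(1-a_i^Tx/2)^2$ and $1-a_i^Tx/2\ge3/4$. Therefore

$$\kappa(a_i^T\hat Xa_i)^{1/2}\le(1-\delta)(1-a_i^Tx/2)\le1-a_i^T\hat x/2,$$

so $E^+$ is inscribed.

Since $a_i^TY^\circ a_i\le\|Y^\circ a_i\|\le1-a_i^Tx^\circ$, the pair $(x^\circ/2,(I+Y^\circ)/2)$ is feasible in (5). First-order optimality gives

$$\big\langle X^{-1}-\tfrac12I,\ \tfrac12(I+Y^\circ)-X\big\rangle\le\nu x^T(x^\circ/2-x)\le\nu r^2/16.$$

Using $\operatorname{tr}(X+X^{-1})\ge2n$, we obtain $\langle X^{-1},Y^\circ\rangle\le n+\tau/2+\nu r^2/8$, where $\tau=\tau(E)$. The Cauchy–Schwarz inequality for the trace norm of $X^{-1/2}(Y^\circ)^{1/2}\cdot(Y^\circ)^{1/2}$ now yields

$$\operatorname{tr}(Y^\circ X^{-1}Y^\circ)^{1/2}\le\tfrac12\big(\langle X^{-1},Y^\circ\rangle+\operatorname{tr}Y^\circ\big)\le n+\tfrac34\tau+\nu r^2/16.$$

Replacing $X$ by $\kappa^2\hat X$ multiplies the left side by at most $(1+\delta)^2/(1-\delta)\le1+4\delta$. □

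## 4 Rescaling step

Each stage maintains a scaling adapted to an unknown pair of multipliers $v^*\ge0$ and slacks $s^*\ge0$. For a vector $d>0$ and a scalar $\mu>0$, put

$$\Phi_\mu(d)=\sum_i\big(\mu v_i^*/d_i+d_is_i^*\big).$$

This function is convex in $d$ and nondecreasing in $\mu$. We first show how to decrease $\mu$ by a constant factor when no determinant is present.

Let $B$ be a linear map from a Euclidean space to $\mathbb R^m$. Assume that forming $BB^T$, and applying $B$ or its adjoint $B^T$, cost $O(m^\omega)$ operations. For given $g$ and $c$, consider the equations

$$\zeta=g-B^Tv,\qquad s=c-B\zeta.\tag{6}$$

Assume that $(v^*,s^*,\zeta^*)$ satisfies them with some $g^*$ in place of $g$.

**Lemma 4.1** *Suppose that $\Phi_\mu(d)\le200m\mu$, $\|g-g^*\|^2\le200m\mu$ and $v^{*T}s^*\le m\mu$. In $O(m^\omega)$ expected operations one can find $d^+>0$ and $\zeta^+$ such that*

$$\Phi_\mu(d^+)\le104m\mu,\qquad\|\zeta^+-\zeta^*\|^2\le208m\mu,\qquad\sum_iv_i^*\,|(c-B\zeta^+)_i|\le104m\mu.$$

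*In particular, $\Phi_{\mu^+}(d^+)\le200m\mu^+$ for every $\mu^+\in[0.95\mu,\mu]$.*

*Proof:* Pass to the scaled variables $v_i/d_i$ and $d_is_i/\mu$, keeping the names $v,s$, and do the same for $v^*,s^*$. Then $\|v^*\|_1+\|s^*\|_1\le200m$, and (6) gives $s=c'+Kv$ with $K\succeq0$. Every solution of (6) satisfies

$$\mu(v-v^*)^T(s-s^*)=\langle\zeta-\zeta^*-(g-g^*),\zeta-\zeta^*\rangle\ge\tfrac12\|\zeta-\zeta^*\|^2-100m\mu.\tag{7}$$

For $y\in\mathbb R^m$ define

$$w=\sqrt{y^2+4},\qquad\tilde v=(w+y)/2,\qquad\tilde s=(w-y)/2,\tag{8}$$

so that $\tilde v_i\tilde s_i=1$. Let $(v,s,\zeta)$ be the solution of (6) with $v+s=w$. Thus $v=Q(w-c')$, where $Q=(I+K)^{-1}\preceq I$. Put $e=\tilde v-v=s-\tilde s$. This is the operator splitting residual of a barrier problem; compare [11]. With $y^*=v^*-s^*$, direct expansion gives

$$v^Ts=m+e^Ty-\|e\|^2,\qquad v^Ts^*+s^Tv^*=\tilde v^Ts^*+\tilde s^Tv^*+e^Ty^*.\tag{9}$$

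Let a learner choose $y$, with gradient $e$, $\alpha=\beta=400m$ and $p=1$. Estimate $Qw$ by Lemma 2.2 with $k=m$. Since $\|w\|_1=O(m)$, we have $\sigma^2=O(m\ln^2m)$. Also, (7) and (9) imply $\|e\|^2\le e^T(y-y^*)+O(m)$, so the gradients and their estimates are polynomially bounded. Suitable choices $\gamma=\Theta(\ln^{-2}m)$ and $T=\Theta(m\ln^3m)$ make the right side of (3) at most $m$. Once $Q$ is known, the rounds cost $\tilde O(m^2)=O(m^\omega)$ in total.

Denote averages by bars, and put

$$\Gamma=\bar v^T\bar s+400m\|\bar e\|_\infty.$$

This number can be computed exactly from $\bar w$ and $\bar y$. As $v^T(c'+Kv)$ is convex, (3) and the first identity in (9) give $\mathbb E\Gamma\le2m$.

Now apply (7) at $(\bar v,\bar s,\bar\zeta)$, and use the average of the second identity in (9). The result is

$$\operatorname{avg}(\tilde v^Ts^*+\tilde s^Tv^*)+200m\|\bar e\|_\infty+\frac{\|\bar\zeta-\zeta^*\|^2}{2\mu}\le\Gamma+101m.\tag{10}$$

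In particular $\Gamma+101m\ge0$, and Markov's inequality shows that $\Gamma\le3m$ with probability at least $1/104$. Repeat the run until this happens.

Set $d_i^+=d_i\operatorname{avg}\tilde v_i$ and $\zeta^+=\bar\zeta$. The first claim follows from (10) and the convexity of $\Phi_\mu$, and the second from (10) directly. For the third, use also $|\bar s_i|\le\operatorname{avg}\tilde s_i+\|\bar e\|_\infty$. □

## 5 Main stage

We now extend the rescaling step to (5). Assume that the problem is normalized, that $\mathcal P\subset B(0,r)$, and that $r$ and $1/\nu$ are polynomially bounded.

For $v\in\mathbb R^{2m}$ let $M(v)=\frac12I+\sum_{i\le m}v_ia_ia_i^T$. Consider the linear equations

$$\begin{gathered}M=M(v),\qquad\nu x=-\sum_{i\le m}(v_i+v_{m+i})a_i,\\ s_i=1-a_i^Tx-a_i^TXa_i,\qquad s_{m+i}=\tfrac12-a_i^Tx.\end{gathered}\tag{11}$$

The optimum of (5), with a fixed choice of multipliers, gives a solution of (11) with $v^*,s^*\ge0$, $v^{*T}s^*=0$ and $M^*X^*=I$. Subtraction shows that every solution of (11) satisfies

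$$(v-v^*)^T(s-s^*)+\langle M-M^*,X-X^*\rangle=\nu\|x-x^*\|^2.\tag{12}$$

If $i\le m$ and $v_i^*>0$, then $a_i^TX^*a_i\ge1/2$. Since $v_i^*a_ia_i^T\preceq M^*$, this forces $v_i^*\le2$. Expanding $v^{*T}s^*=0$ gives $\sum_{i\le m}(v_i^*+v_{m+i}^*/2)\le n$. Let $v^{\max}$ have its first $m$ entries equal to $2$ and the others equal to $2n$, and put $M^{\max}=M(v^{\max})$. Then

$$v^*\le v^{\max},\qquad\tfrac12I\preceq M^*\preceq M^{\max},\qquad\operatorname{tr}M^{\max}\le3m.\tag{13}$$

For $S\succ0$ put

$$\Psi(S)=\langle S,X^*\rangle+\langle S^{-1},M^*\rangle-2n.$$

This is the sum of $\lambda+1/\lambda-2$ over the eigenvalues $\lambda$ of $SX^*$.

**Definition 5.1** *Let $G=m\mu\ln^3m$. A pair $d>0$, $S\succ0$ is a $\mu$-scaling if*

$$\Phi_\mu(d)+\Psi(S)\le G,\qquad\tfrac1{20}M(d)\preceq S\preceq2M^{\max}.$$

By (13) and $s_i^*\le1+r$, the pair $(v^{\max},M^{\max})$ is a $\mu$-scaling for $\mu=nr$. We will turn a $\mu$-scaling into a $\mu/2$-scaling, assuming that $\mu^{\pm1}$ are polynomially bounded.

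Factor $S=LL^T$. Scale $v$ and $s$ as in Section 4, and replace $M,X$ by $L^{-1}ML^{-T},L^TXL$. We keep the same names, and $\Phi_\mu$ and $\Psi$ keep their values at corresponding points. In these coordinates $S=I$, and

$$M(v)=M_0+U^T\operatorname{Diag}(v)U,\qquad s=c'+Kv-\mu^{-1}\operatorname{diag}(UXU^T).$$

Here $K\succeq0$. The rows of $U$ are $\sqrt{d_i}(L^{-1}a_i)^T$ for $i\le m$, followed by $m$ zero rows, and $U^TU\preceq20I$.

By (13), the scaled $M^*$ and $X^*$ are both dominated by the known matrix $L^{-1}M^{\max}L^{-T}+2L^TL$. Its trace is at most $132m$, because $I/40\preceq LL^T\preceq2M^{\max}$. Its $k$th largest eigenvalue is thus at most $132m/k$. Multiplying $L$ on the right by an orthogonal matrix from Lemma 2.1, we arrange that

$$M^*,\,X^*\preceq133m\operatorname{Diag}(1,\tfrac12,\dots,\tfrac1n).\tag{14}$$

Let $n_0=0$ and $n_j=\min\{2^{j-1},n\}$ for $j=1,\dots,J$, where $J$ is the first index with $n_J=n$. *Block $j$* of a matrix is its leading principal submatrix of order $n_j$. Define

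$$\mathcal Z=\{Z:0\preceq Z\preceq X^*,\ \operatorname{tr}Z\le G\},$$

$$y_Z=v^*-s^*-\mu^{-1}\operatorname{diag}(UZU^T),\qquad Y_Z=M^*-X^*+Z.$$

The learners will be compared with all the pairs $(y_Z,Y_Z)$. The pair with $Z=0$ controls $\Phi_\mu+\Psi$. The others are needed to restore the condition $M(d)\preceq20S$.

**Lemma 5.2** *Let $Z\in\mathcal Z$. Then $\|y_Z\|_1\le21G/\mu$. Moreover $Y_Z=\sum_{j=0}^JY_Z^j$, where $\|Y_Z^0\|^2\le5G$ and, for $j\ge1$, the symmetric matrix $Y_Z^j$ vanishes outside block $j$ and satisfies*

$$\|Y_Z^j\|_1\le10G,\qquad\|Y_Z^j\|^2\le8000\,Gm/n_j.$$

*Proof:* The first claim follows from $\Phi_\mu(d)\le G$ and $U^TU\preceq20I$.

Let $P_1$ and $P_2$ be the parts of the spectral decompositions of $M^*$ and $X^*$ that belong to eigenvalues above $2$. The eigenvalues of $M^*$ satisfy $\sum(\lambda+1/\lambda-2)\le G$, and $\lambda+1/\lambda-2\ge\lambda/4$ for $\lambda\ge2$. Hence $\operatorname{tr}(P_1+P_2)\le4G$.

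Put $Y_Z^0=M^*-X^*-P_1+P_2$. Its eigenvalue corresponding to $\lambda$ is $\lambda-1/\lambda$ if $\lambda\in[1/2,2]$, and has magnitude at most $1/2$ otherwise. In both cases its square is at most $5(\lambda+1/\lambda-2)$.

It remains to split $P_1-P_2+Z$. Let $P$ be one of these three positive semidefinite matrices, each of which obeys the bound (14). Let $P^j$ retain the entries $P_{kl}$ with $n_{j-1}<\max\{k,l\}\le n_j$. It is the difference of two compressions of $P$, so $\|P^j\|_1\le2\operatorname{tr}P$. If $\Pi$ projects onto the coordinates $n_{j-1}+1,\dots,n_j$, then

$$\|P^j\|^2\le2\|\Pi P\|^2\le2\|\Pi P\Pi\|_\infty\operatorname{tr}P\le532(m/n_j)\operatorname{tr}P.$$

The three traces sum to at most $5G$, so $Y_Z^j=P_1^j-P_2^j+Z^j$ has the required properties. □

For the matrix version of (8) we use a rational function $\varphi>0$ such that

$$\lambda^2+4\le\varphi(\lambda)^2\le\lambda^2+4+4\mu\tag{15}$$

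on a polynomially bounded interval containing all the eigenvalues that arise. It is constructed in Lemma 5.4.

Given $y\in\mathbb R^{2m}$ and a symmetric $Y$, define $w,\tilde v,\tilde s$ by (8), and put

$$W=\varphi(Y),\qquad\tilde M=(W+Y)/2,\qquad\tilde X=(W-Y)/2.$$

Let $(v,s,x,M,X)$ solve the scaled equations (11) together with $v+s=w$ and $M+X=W$. Eliminating the other variables gives $v=v^0+Qh$, where $v^0$ does not depend on $(y,Y)$ and

$$Q=\big(I+K+\mu^{-1}(UU^T)\circ(UU^T)\big)^{-1},\qquad h=w+\mu^{-1}\operatorname{diag}\big(U(W-2I)U^T\big).$$

Here $\circ$ is the entrywise product. Note that $0\prec Q\preceq I$ and $h\ge0$. The residuals are

$$e=\tilde v-v=s-\tilde s,\qquad H=\tilde M-M=X-\tilde X.$$

One learner chooses $y$. Further learners choose $Y^0,\dots,Y^J$, where $Y^j$ is supported on block $j$ for $j\ge1$, and we set $Y=\sum_jY^j$. Their parameters are as follows.

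| Point | Gradient | $\alpha$ | $\beta$ | $p$ | Samples |
|---|---|---|---|---|---|
| $y$ | $e$ | $21G/\mu$ | $21G/\mu$ | $1$ | $2m$ |
| $Y^0$ | $H$ | $\sqrt{5G}$ | $\sqrt{5nG}$ | $1/m$ | exact |
| $Y^j$, $j\ge1$ | block $j$ of $H$ | $\sqrt{8000Gm/n_j}$ | $10G$ | $1/n_j$ | $2mn_j$ |

A gradient is estimated by replacing $Qh$ with an independent draw from Lemma 2.2, using the listed number of samples.

For positive definite $S,S'$, define $S\vee S'$ and $S\wedge S'$ by diagonalizing both with one congruence and taking entrywise maxima and minima.

**ALGORITHM** (Halving step for the main stage):

> Given a $\mu$-scaling, pass to coordinates satisfying (14). Form $Q$ and $v^0$.
> Draw $t_0$ uniformly from $\{1,\dots,T\}$.
> **For** $t=1,\dots,T$
> &emsp;If $t=t_0$, compute $S_1=\tilde M$ and $\hat x=x$ exactly.
> &emsp;Select each learner independently with its probability $p$.
> &emsp;Estimate the selected gradients at the current $(y,Y)$, then update those learners.
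> **End**
> Put $d'=\operatorname{avg}\tilde v$, and return $d'$ and $S_1$ to the unscaled coordinates.
> Set $d^+=\min\{d',v^{\max}\}$, $\ S_2=S_1\vee\frac1{12}M(d')$, $\ S^+=S_2\wedge M^{\max}$.

The analysis uses three nonnegative random variables, written in the scaled coordinates:

$$\Xi_1=\operatorname{avg}\big[\Phi_\mu(\tilde v)+\Psi(\tilde M)+\nu\|x-x^*\|^2\big],$$

$$\Xi_2=\sup_{Z\in\mathcal Z}\langle Z,M(d')-\operatorname{avg}\tilde M\rangle,\qquad\Xi_3=\Psi(S_1)+\nu\|\hat x-x^*\|^2.$$

**Lemma 5.3** *There are choices $1/\gamma=\tilde O(1)$ and $T=\tilde O(m)$ for which $\mathbb E(\Xi_1+\Xi_2+\Xi_3)\le8m\mu$.*

*Proof:* After scaling, the first term of (12) carries a factor $\mu$. Substitute $v=\tilde v-e$, $s=\tilde s+e$, $M=\tilde M-H$ and $X=\tilde X+H$. Writing $(y_0,Y_0)$ for the pair with $Z=0$, we get

$$\begin{aligned}\nu\|x-x^*\|^2={}&\mu(\tilde v-v^*)^T(\tilde s-s^*)+\langle\tilde M-M^*,\tilde X-X^*\rangle\\&+\mu\big[e^T(y-y_0)-\|e\|^2\big]+\langle H,Y-Y_0\rangle-\|H\|^2.\end{aligned}$$

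The first term on the right is $2m\mu-\Phi_\mu(\tilde v)$. By (15), $\tilde X\succeq\tilde M^{-1}$ and $\langle\tilde M,\tilde X\rangle\le n+n\mu$, so the second term is at most $n\mu-\Psi(\tilde M)$. Moreover $U^T\operatorname{Diag}(e)U-H=M(\tilde v)-\tilde M$. Consequently, for every $Z\in\mathcal Z$,

$$\begin{aligned}&\Phi_\mu(\tilde v)+\Psi(\tilde M)+\nu\|x-x^*\|^2+\langle Z,M(\tilde v)-\tilde M\rangle\\&\qquad\le3m\mu+\mu\big[e^T(y-y_Z)-\|e\|^2\big]+\sum_{j=0}^J\langle H,Y^j-Y_Z^j\rangle-\|H\|^2.\end{aligned}\tag{16}$$

We next bound the sampling errors. The function $\operatorname{tr}\sqrt{Y^2+4I}$ is 1-Lipschitz in $\|\cdot\|_1$ and is at most $2n+\|Y\|^2/4$. Therefore

$$\operatorname{tr}(W-2I)\le n\mu+\tfrac14\|Y^0\|^2+\sum_{j\ge1}\|Y^j\|_1=O(JG).$$

Since $U^TU\preceq20I$, it follows that $\|h\|_1=\tilde O(m)$ in every round, independently of $\gamma$ and $T$. An error $z$ in $v$ causes an error of spectral norm at most $20\|z\|_\infty$ in $H$. Lemma 2.2 thus gives $\sigma^2=\tilde O(m)$ for $y$, and $\sigma^2=\tilde O(m/n_j)$ for $Y^j$ with $j\ge1$.

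With these values, the right side of (3) is

$$\tilde O(G)\Big(\frac m{\gamma T}+\gamma\Big)$$

for each matrix learner. The same holds for the vector learner after multiplication by $\mu$. Choose first $\gamma\le1/(J+1)$, and then $T$, so that these $J+2$ bounds sum to at most $m\mu$.

Each matrix gradient has norm at most $\|H\|$, so the negative squares in (16) supply all the terms $-\gamma\|g_t\|^2$ in (3). Average (16), take the supremum over $Z$, and apply Lemmas 5.2 and 2.3. This gives $\mathbb E(\Xi_1+\Xi_2)\le4m\mu$. Finally, $\mathbb E\Xi_3\le\mathbb E\Xi_1$. □

**Lemma 5.4** *The halving step can be executed in $\tilde O(m^\omega)$ expected operations.*

*Proof:* We first construct $\varphi$, starting from the standard formula

$$\sqrt z=\frac2\pi\int_{-\infty}^\infty\frac{ze^u}{z+e^{2u}}\,du.$$

The integrand equals $\frac12\sqrt z\operatorname{sech}(u-\frac12\ln z)$. By Poisson summation, the trapezoidal rule with step $\eta$ has relative error $O(e^{-\pi^2/\eta})$, uniformly in $z$. For $4\le z\le m^{O(1)}$, any prescribed error $m^{-O(1)}$ is therefore achieved with $\eta=\Theta(1/\ln m)$ and nodes $|u|=O(\ln m)$. Substitute $z=\lambda^2+4$ and add the error bound. This gives a function satisfying (15) that is a constant plus a linear combination of $O(\ln^2m)$ terms $1/(\lambda^2+\kappa^2)$ with $\kappa>0$.

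Fix one such term and put $F=Y-\mathrm i\kappa I$, so that $(Y^2+\kappa^2I)^{-1}=\kappa^{-1}\operatorname{Im}F^{-1}$. Every principal submatrix of $F$ is nonsingular. For each $j=0,\dots,J$, partition $F$ and $U=(U_1,U_2)$ after coordinate $n_j$, and store

$$F_{12}F_{22}^{-1}F_{21},\qquad U_1-U_2F_{22}^{-1}F_{21},\qquad\operatorname{diag}(U_2F_{22}^{-1}U_2^T).$$

These data arise from eliminating the coordinates $n_j+1,\dots,n$ in $\begin{pmatrix}F&U^T\\U&0\end{pmatrix}$, and they do not depend on block $j$ of $Y$. Given that block, one more block elimination produces the data for $j-1$. Because we keep only the diagonal of the lower right part, this costs $O(mn_j^{\omega-1})$ operations.

After a change in block $j$, we recompute the data for $j-1,\dots,0$, at total cost $O(mn_j^{\omega-1})$. The data for index $0$ give $\operatorname{diag}(UF^{-1}U^T)$, which is what $h$ requires. Block $j$ of $F^{-1}$ is $(F_{11}-F_{12}F_{22}^{-1}F_{21})^{-1}$, so block $j$ of $\tilde M$ costs $\tilde O(n_j^\omega)$.

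Drawing $2mn_j$ samples and forming the resulting estimate of block $j$ of $M(v)$ costs $\tilde O(mn_j^{\omega-1})$. Inequality (16) with $Z=0$ shows that $e$ and $H$ are polynomially bounded, so the cost bounds of Lemma 2.3 apply. The expected total cost for $Y^j$ is therefore

$$(T/n_j)\,\tilde O(mn_j^{\omega-1})=\tilde O(m^2n_j^{\omega-2}).$$

The point $Y^0$ has $\tilde O(1)$ expected updates, each costing $\tilde O(m^\omega)$. The $T$ updates of $y$ cost $\tilde O(m)$ each. The remaining work consists of $\tilde O(1)$ matrix products, factorizations and applications of Lemma 2.1. □

**Lemma 5.5** *If $\Xi_1+\Xi_2+\Xi_3\le\xi:=G/10$, then $(d^+,S^+)$ is a $\mu/2$-scaling.*

*Proof:* We first show that the $k$ largest eigenvalues of $X^*M(d')$ sum to at most $\xi+3k$. In the scaled coordinates, let $Z=(X^*)^{1/2}\Pi(X^*)^{1/2}$, where $\Pi$ is an orthogonal projection of rank $k$. Since $\lambda\le2+(\lambda+1/\lambda-2)$,

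$$\langle Z,S'\rangle\le2k+\Psi(S')\qquad\text{for all }S'\succ0.$$

Taking $S'=I$ shows that $Z/(1+2k/G)\in\mathcal Z$. Taking $S'=\tilde M$ and averaging then gives

$$\langle Z,M(d')\rangle\le2k+\Xi_1+(1+2k/G)\Xi_2\le\xi+3k,$$

as claimed.

Next use coordinates in which $S_1=I$ and $M(d')=\operatorname{Diag}(\lambda_i)$. Let $\mathcal I=\{i:\lambda_i>12\}$, $k=|\mathcal I|$, and $\chi=\sum_{i\in\mathcal I}\lambda_iX_{ii}^*$. The part of $M(d')$ indexed by $\mathcal I$ has rank $k$ and is dominated by $M(d')$. Hence $\chi\le\xi+3k$.

On the other hand, $2X^*\succeq I-(X^*+M^*-2I)$, and the matrix in parentheses is positive semidefinite with trace $\Psi(S_1)\le\xi$. Thus $\chi\ge6(k-\xi)$. Together the two bounds give $\chi\le8\xi$, and so

$$\Psi(S_2)\le\Psi(S_1)+\chi/12\le\Xi_3+\xi.$$

Now use coordinates in which $M^{\max}=I$ and $S_2$ is diagonal. By (13), $M_{ii}^*\le1\le X_{ii}^*$, so $zX_{ii}^*+M_{ii}^*/z$ is nondecreasing for $z\ge1$. Therefore $\Psi(S^+)\le\Psi(S_2)$.

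Since $v^*\le v^{\max}$, we also have $\Phi_\mu(d^+)\le\Phi_\mu(d')+2m\mu\le\Xi_1+2m\mu$. Altogether,

$$\Phi_{\mu/2}(d^+)+\Psi(S^+)\le2\xi+2m\mu\le G/4.$$

Finally, $S^+\preceq M^{\max}$ and

$$(S^+)^{-1}\preceq S_2^{-1}+(M^{\max})^{-1}\preceq13\,M(d^+)^{-1}.$$

Each requirement of Definition 5.1 thus holds with a constant factor to spare. The matrices to which $\vee$ and $\wedge$ are applied, and their inverses, are polynomially bounded. The spectral maps $\max\{1,\cdot\}$ and $\min\{1,\cdot\}$ are 1-Lipschitz in the Frobenius norm. The conclusion therefore persists when $\vee$ and $\wedge$ are computed by Lemma 2.1 with accuracy $m^{-O(1)}$. □

**Theorem 5.6** *Suppose that $B(0,1)\subset\mathcal P\subset B(0,R)$ with $R$ polynomially bounded. With probability at least $3/4$, an inscribed ellipsoid with $\tau\le m^{-7}$ can be computed in $\tilde O(m^\omega)$ operations.*

*Proof:* Put $r=4n^2R$, $\nu=m^{-7}/(20r^2)$ and $\delta=m^{-7}/(80n)$. The unit ball has $\tau\le nR$. Iterate Lemma 3.2, normalizing each time. The bound $\tau\le nR$ is preserved, so (4) justifies the choice of $r$. After $O(\ln m)$ iterations, $\tau\le m^{-7}$.

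To solve each instance of (5), start from $\mu=nr$ and perform halving steps, ending with the first one that has $G\le\nu\delta^2$. There are $O(\ln m)$ of them. If all satisfy the hypothesis of Lemma 5.5, the last gives $\Psi(S_1)\le\delta^2$ and $\|\hat x-x^*\|\le\delta$. Then $(\hat x,S_1^{-1})$ is a $\delta$-solution.

By Lemma 5.3 and Markov's inequality, a step that starts from a valid scaling violates that hypothesis with probability at most $80/\ln^3m$. There are $O(\ln^2m)$ steps in all, so the probability of any violation is $o(1)$. By Lemma 5.4, the expected work up to the first violation is $\tilde O(m^\omega)$. We stop the computation at ten times that bound. □

## 6 Final stage

Normalize at the ellipsoid from Theorem 5.6. Near the optimum we can work with one fixed system of linear inequalities, so that Lemma 4.1 suffices.

Represent $E(x,X)$ by $\zeta=(Z,x)$, where $Z=X-xx^T$. For $\|x\|<1$, the ellipsoid is inscribed exactly when

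$$(B\zeta)_i:=a_i^TZa_i+2a_i^Tx\le1,\qquad i=1,\dots,m.$$

We have $BB^T=(AA^T)\circ(AA^T)+4AA^T$, and the cost assumptions of Section 4 hold. The objective $f(\zeta)=-\ln\det(Z+xx^T)$ is not convex. Nevertheless, the active constraints will make the gradient step

$$g(\zeta)=\zeta-\tfrac14\nabla f(\zeta)=\big(Z+\tfrac14X^{-1},\ x+\tfrac12X^{-1}x\big)$$

contract at the points that we generate.

Let $\zeta^*$ represent $E^*$. By Lemma 3.1, $\|\zeta^*-(I,0)\|\le m^{-2}$. Since the constraints are linear, there are multipliers $v^*\ge0$, complementary to $s^*=\mathbf 1-B\zeta^*$, such that $\zeta^*=g(\zeta^*)-B^Tv^*$. This is (6) with $c=\mathbf 1$ and $g^*=g(\zeta^*)$. Its matrix component reads

$$4\sum_iv_i^*a_ia_i^T=(X^\circ)^{-1}.\tag{17}$$

**Lemma 6.1** *If $\mu\le m^{-4}$ and $\zeta^+$ satisfies the conclusions of Lemma 4.1, then $\|g(\zeta^+)-g^*\|^2\le190m\mu$.*

*Proof:* Write $\Delta=\zeta^+-\zeta^*=(H,u)$, so that $\|\Delta\|^2\le208m\mu=o(1)$. The derivative of $g$ at $(I,0)$ maps $(H,u)$ to $(\frac34H,\frac32u)$. Near that point the derivative is Lipschitz, with a constant independent of $n$. Hence

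$$g(\zeta^+)-g^*=(\tfrac34H,\tfrac32u)+o(\|\Delta\|).$$

Put $s=\mathbf 1-B\zeta^+$. If $v_i^*>0$, then $2a_i^Tu=-a_i^THa_i-s_i$, and in particular $|s_i|\le3\|\Delta\|$. It follows that

$$\sum_iv_i^*s_i^2\le312\|\Delta\|m\mu=o(m\mu).$$

Apply the triangle inequality to the same equations, in the Euclidean norm with weights $4v_i^*$. Using (17) and $|a_i^THa_i|\le\|Ha_i\|$, we obtain

$$\|u\|\le\tfrac12\|H\|+o(\sqrt{m\mu}).$$

Shorten $u$, if necessary, to a vector $u'$ with $\|u'\|\le\|H\|/2$ and $\|u-u'\|=o(\sqrt{m\mu})$. Then

$$\tfrac9{16}\|H\|^2+\tfrac94\|u'\|^2\le0.9\big(\|H\|^2+\|u'\|^2\big)\le187.2\,m\mu.$$

Thus $\|g(\zeta^+)-g^*\|^2\le(187.2+o(1))m\mu$. □

**Theorem 6.2** *Given an inscribed ellipsoid with $\tau\le m^{-7}$, an $e^{-\epsilon}$-maximal ellipsoid can be computed in $O(m^\omega\ln(m/\epsilon))$ expected operations.*

*Proof:* Complementarity gives $\sum_iv_i^*=-\frac14\langle\nabla f(\zeta^*),\zeta^*\rangle\le m$. Also $s_i^*\le(1-a_i^Tx^\circ)^2\le2$ and $\|g(I,0)-g^*\|\le2m^{-2}$. So the hypotheses of Lemma 4.1 hold for $\mu=1$, $d=\mathbf 1$ and $g=g(I,0)$.

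Apply that lemma repeatedly, multiplying $\mu$ by $0.95$ each time. After a step with $\mu>m^{-4}$, leave $g$ unchanged. After a step with $\mu\le m^{-4}$, replace it by $g(\zeta^+)$. The hypotheses persist in the first case by the initial bound on $\|g-g^*\|$, and in the second by Lemma 6.1.

Let $\delta$ be a sufficiently small constant multiple of $\epsilon/n$. After $O(\ln(m/\epsilon))$ steps, $\|\zeta^+-\zeta^*\|\le\delta$. Shrinking the corresponding ellipsoid about its center by a factor $1-O(\delta)$ places it inside $E^*$. Its volume is then at least $e^{-O(n\delta)}\mathrm{Vol}(E^*)$. □

## 7 Preliminary stage

It remains to make $R$ polynomially bounded. Following Anstreicher [2], we do this with an analytic center. Here the center is approximated by Lemma 4.1.

**Theorem 7.1** *Suppose that $B(0,1)\subset\mathcal P\subset B(0,R)$. In $O(m^\omega\ln(mR))$ expected operations one can find affine coordinates in which $B(0,1)\subset\mathcal P\subset B(0,O(m^3))$.*

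*Proof:* Scale the inequalities so that $b=\mathbf 1$. Let $x^c$ minimize

$$\frac{\|x\|^2}{2R^2}-\sum_i\ln(1-a_i^Tx),$$

and put $s^*=\mathbf 1-Ax^c$ and $v_i^*=1/s_i^*$. Then $x^c=-R^2A^Tv^*$. This is (6) with $B=RA$, $c=\mathbf 1$, $\zeta^*=x^c/R$ and $g=g^*=0$, and we have $v^{*T}s^*=m$. For $x\in\mathcal P$,

$$\sum_i\frac{1-a_i^Tx}{s_i^*}=m+\frac{(x^c)^T(x-x^c)}{R^2}\le m+1.\tag{18}$$

In particular $\|v^*\|_1\le m+1$. As $s_i^*\le1+R$, Lemma 4.1 applies with $d=\mathbf 1$ and $\mu=R$. Decreasing $\mu$ to $1$ takes $O(1+\ln R)$ steps, and gives $d$ with

$$1/(200m)\le d_is_i^*\le200m,\qquad i=1,\dots,m.$$

Multiply the $i$th inequality by $d_i$, and change coordinates so that $A^TA=I$ and $A^Tb=0$. Then $\|a_i\|\le1$. By (18), every $x\in\mathcal P$ satisfies

$$\|x\|\le\|b-Ax\|\le\|b-Ax\|_1\le r:=200m(m+1).$$

All slacks at $x^c$ are at least $3\theta$, where $\theta=1/(600m)$.

Now let $x^*$ be the point of least norm satisfying $Ax\le b-2\theta\mathbf 1$, and let $v^*,s^*$ be its multipliers and slacks, so that $x^*=-A^Tv^*$. This is again (6), with $B=A$, $c=b-2\theta\mathbf 1$ and $g=g^*=0$. We have $\|s^*\|_1\le r$ and

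$$\theta\|v^*\|_1\le v^{*T}(c-Ax^c)=x^{*T}(x^c-x^*)\le r^2.$$

Lemma 4.1 therefore applies with $d=(r^2/\theta)\mathbf 1$ and $\mu=r^3/\theta$. After $O(\ln m)$ steps it yields a point $x$ with $\|x-x^*\|\le\theta$. Then $B(x,\theta)\subset\mathcal P\subset B(x,2r)$, and $2r/\theta=O(m^3)$. □

The three stages together give the bound (2).

**Theorem 7.2** *Fix $\omega>2$ such that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. Let $A,b,R$ and $0<\epsilon\le1$ be given, with $B(0,1)\subset\mathcal P\subset B(0,R)$. There is a randomized algorithm that performs*

$$O\big(m^\omega(\ln(R/\epsilon)+\ln^{O(1)}m)\big)$$

*operations of exact real arithmetic and returns an ellipsoid contained in $\mathcal P$. With probability at least $1/2$, this ellipsoid is $e^{-\epsilon}$-maximal.*

*Proof:* Apply Theorems 7.1, 5.6 and 6.2 in that order. Stop the first and third computations at ten times their expected operation bounds. All three succeed with probability at least $1-\frac1{10}-\frac14-\frac1{10}>\frac12$. Containment of the output can be checked in $O(m^\omega)$ operations. If the check fails or a stage does not finish, return $B(0,1)$. □

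Keeping the largest ellipsoid from $k$ independent runs lowers the failure probability to $2^{-k}$. One may also replace Theorem 7.1 by the pre-rounding of [2], which achieves $R=O(m)$ in $O((mn^2+m^{1.5}n)\ln(mR))$ operations. The coefficient of $\ln R$ in (2) can thus be taken to be $\min\{m^\omega,\ mn^2+m^{1.5}n\}$.
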